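# A Global Theorem on the Central Trajectory Independent of the Number of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the central trajectory of the entropic barrier for a linear program over a full-dimensional polytope $\{x\in\mathbf R^d \mid Ax\le b\}$. Let $\kappa^*$ be the scaling-invariant circuit imbalance of $A$, which is at most the condition number $\bar\chi^*$. We prove that any portion of the trajectory can be followed inside a narrow neighborhood of fixed opening by $O(d^2\log(d\kappa^*))$ line segments. We also prove that the integral of its embedding curvature, taken to the first power, is $O(d^4\log(d\kappa^*))$. Neither bound depends on $b$, on the objective, or on the number of constraints. Two examples show how far these results are sharp. When $\kappa^*$ is allowed to exceed a sufficiently large power of $d$, no self-concordant barrier with parameter polynomial in $d$ improves the worst-case number of segments by more than a factor $O(\log d)$. The second bound fails, already in the plane, for every smaller positive power of the curvature, including the square root used by Kakihara, Ohara and Tsuchiya. The results concern the geometry of the trajectory; we do not give an efficient algorithm for finding the segments.

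**Key words:** interior-point methods, information geometry, entropic barrier, linear programming, embedding curvature, circuit imbalance

## 1 Introduction

### 1.1 Setting and background

Let $A\in\mathbf R^{n\times d}$ have rows $a_1,\dots,a_n$, where $d\ge2$. We consider the linear program

$$\min\ \langle c,x\rangle\quad\text{s.t. } x\in P=\{x\in\mathbf R^d\mid Ax\le b\}.\tag{1}$$

Throughout, $P$ is bounded with nonempty interior and $c\ne0$. A self-concordant barrier $F$ on $P$ defines the central trajectory

$$x(t)=\arg\min\{t\langle c,x\rangle+F(x)\},\qquad t>0.$$

Kakihara, Ohara and Tsuchiya [12] developed an information geometry for such trajectories, in which the cost of path-following is measured by an embedding curvature. For the logarithmic barrier they obtained a global theorem: the curvature integral of the entire trajectory is $O(n^{3.5}\log(\bar\chi^*+n))$, whatever $b$ and $c$ are.

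Their geometry is defined for every normal barrier, but their global theorem holds for just one, and it depends on the number $n$ of inequalities. In combinatorial optimization $n$ is often exponential in $d$. In the usual complexity bounds, which depend on the accuracy, a better barrier removes $n$ [5, 18] or reduces it to logarithmic factors [13]. We ask whether $n$ can also be removed from the global theorem.

We answer this question for the *entropic barrier* of Bubeck and Eldan [5],

$$F(x)=\sup_{s\in\mathbf R^d}\Big\{\langle s,x\rangle-\log\int_Pe^{\langle s,y\rangle}dy\Big\}.\tag{2}$$

This is the dual potential of the exponential family on $P$, so its information geometry is that of a statistical model. Our proofs work directly with the underlying distributions.

### 1.2 Global bounds on central trajectories

Vavasis and Ye [21] showed that the logarithmic trajectory can be followed in $O(n^{3.5}\log(\bar\chi+n))$ steps. Monteiro and Tsuchiya [16] proved the corresponding bound for the integral of Sonnevend, Stoer and Zhao [20], and [12] rests on their result. Dadush, Huiberts, Natura and Végh [7] reduced the number of steps to $O(n^{2.5}\log n\log(\bar\chi^*+n))$.

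The least number of segments needed to follow the trajectory in a given neighborhood is now called its straight line complexity. For the logarithmic barrier, algorithms come close to this number [3, 9]. For that barrier the dependence on $n$ is unavoidable, since redundant inequalities can force exponentially many turns in a Klee–Minty cube [10].

Some dependence on a condition number is also unavoidable in a polynomial bound. Exponential lower bounds are known for the logarithmic barrier [2], the entropic barrier [1], and general barriers [4, 22].

Our proofs borrow several ideas. Separating variables by scale comes from [21]. Studying level sets in place of the trajectory, and decomposing them into circuits, comes from [3, 8]. Moving a distribution along straight lines while tracking the Jacobian is McCann's displacement interpolation [14].

### 1.3 Main results

Section 2 defines two quantities. The first, $\#(t_1,t_2,\beta)$, is the least number of segments that follow the trajectory from $x(t_1)$ to $x(t_2)$ with Newton decrement at most $\beta$. The second is the embedding curvature

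$$h(t)=\|t^2\ddot x(t)+2t\dot x(t)\|_{x(t)}.$$

Section 3 describes the level sets of (1) in terms of the circuit imbalance $\kappa^*\le\bar\chi^*$ of $A$.

In Section 4 we prove that, for the entropic barrier, $0<\beta\le1/2$ and all $0<t_1<t_2<\infty$,

$$\#(t_1,t_2,\beta)=O\big(\beta^{-2}d^2\log(d\kappa^*/\beta)\big).$$

Compared with the bound of [7], $n$ is replaced by $d$ and the exponent falls from $2.5$ to $2$. The bound of [7] is attained by an algorithm, whereas ours asserts that the segments exist.

In Section 5 we prove, for the same barrier, the global curvature theorem

$$\int_0^\infty h(t)\,\frac{dt}t=O\big(d^4\log(d\kappa^*)\big).$$

For $0<q<1$, the integral of $h^q$ can be $\Omega(n^{1-q})$ with $d=2$ and $\kappa^*=O(n^2)$. Hence $1$ is the smallest positive exponent for which a bound polynomial in $d$ and $\log\kappa^*$ holds. The integral in [12] has exponent $1/2$.

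If $A$ has entries in $\{0,\pm1\}$ and $\beta$ is fixed, the two bounds are $O(d^3\log d)$ and $O(d^5\log d)$. They hold with exponentially many inequalities and arbitrary real $b$ and $c$.

In Section 6 we construct instances with $\kappa^*\le dM$ on which every $\vartheta$-self-concordant barrier with $(324\vartheta)^4\le M$ needs $\Omega(d^2\log M/\log\vartheta)$ segments. Section 7 contains concluding remarks.

The letter $C$ denotes absolute constants, which may change from line to line.

## 2 The Entropic Barrier and Its Central Trajectory

### 2.1 Self-concordant barriers

Let $F$ be a $\vartheta$-self-concordant barrier on $P$, so that $\vartheta\ge 1$. Write $\|v\|_x^2=\langle\nabla^2F(x)v,v\rangle$, and let $\|\cdot\|_x^*$ be the dual norm. The narrow neighborhood of opening $\beta$ is

$$\mathcal N_t(\beta)=\{x\in\operatorname{int}P\mid \|tc+\nabla F(x)\|_x^*\le\beta\}.$$

We define $\#(t_1,t_2,\beta)$ as the least number of pieces of a polygonal curve in the variables $(1/t,x)$ that joins $(1/t_1,x(t_1))$ to $(1/t_2,x(t_2))$, with $t$ nondecreasing and $x\in\mathcal N_t(\beta)$ throughout.

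We use three standard consequences of self-concordance [17, Chapter 5].

First, the Dikin ellipsoid lies in $P$. Hence every affine function $\ell\ge0$ on $P$ satisfies

$$\ell(y)\le(1+\|y-x\|_x)\,\ell(x).\tag{3}$$

Second, for $x\in\operatorname{int}P$ and $y\in P$,

$$\|y-x\|_x\le2\vartheta+2+\langle\nabla F(x),x-y\rangle.\tag{4}$$

Indeed, put $f(\sigma)=F(x+\sigma(y-x))$ and $r=\|y-x\|_x$. Self-concordance gives $f''(\sigma)\ge r^2/(1+\sigma r)^2$, so $f'(1/2)-f'(0)\ge r^2/(2+r)\ge r-2$. The barrier property gives $f'(1/2)\le2\vartheta$, and (4) follows.

Third, a point with Newton decrement $\lambda$ exceeds the minimum of $t\langle c,\cdot\rangle+F$ by at least $\lambda-\log(1+\lambda)$. For $\beta\le1/2$, therefore,

$$\Big\{x\ \Big|\ t\langle c,x\rangle+F(x)\le\min\,(t\langle c,\cdot\rangle+F)+\beta^2/4\Big\}\subseteq\mathcal N_t(\beta).\tag{5}$$

The set on the left is convex.

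### 2.2 The exponential family

From now until the end of Section 5, $F$ is the barrier (2). It is $d$-self-concordant [5, 6].

Translate $P$ so that the origin is optimal. Then $b\ge0$, and $g(x)=\langle c,x\rangle\ge0$ is the optimality gap. The level sets $K(\gamma)=\{x\in P\mid g(x)\le\gamma\}$ satisfy

$$K(\gamma)\subseteq K(\lambda\gamma)\subseteq\lambda K(\gamma)\qquad(\lambda\ge1).\tag{6}$$

Let $Z(t)=\int_Pe^{-tg(x)}dx$, and let $\mu_t$ be the distribution on $P$ with density $e^{-tg}/Z(t)$. By Legendre duality, $x(t)$ is the mean of $\mu_t$, and $\min(tg+F)=-\log Z(t)$.

**Lemma 2.1.** *Let $\pi$ be a probability measure with $\pi\le e^\Delta\mu_t$, and let $m$ be its mean. Then $\Delta\ge0$ and $tg(m)+F(m)\le-\log Z(t)+\Delta$.*

*Proof.* Comparing total masses gives $\Delta\ge0$. For every $s$, Jensen's inequality gives

$$\langle s+tc,m\rangle\le\log\int e^{\langle s+tc,y\rangle}d\pi\le\Delta-\log Z(t)+\log\int_Pe^{\langle s,y\rangle}dy.$$

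Move the last term to the left and take the supremum over $s$. ∎

Since $e^{-tg}=\int_{tg}^\infty e^{-\zeta}d\zeta$, we can sample from $\mu_t$ in two steps. First draw $\zeta>0$ with density $e^{-\zeta}\operatorname{vol}K(\zeta/t)/Z(t)$. Then draw $x$ uniformly from $K(\zeta/t)$.

By (6), the ratio of the density of $\zeta$ to $e^{-\zeta}$ is nondecreasing, and its ratio to $\zeta^de^{-\zeta}$ is nonincreasing. Consequently

$$\Pr(\zeta<\eta)\le\eta,\qquad \mathbf E\,\zeta^j\le(d+1)\cdots(d+j).\tag{7}$$

The same inclusions give

$$e^{-1}\le \frac{Z(t)}{\operatorname{vol}K(1/t)}\le1+d!\,.\tag{8}$$

### 2.3 Embedding curvature

Under $\mu_t$, put $u=tg(x)$, $\bar u=u-\mathbf Eu$ and $\bar x=x-x(t)$. Differentiating under the integral sign gives

$$t\,(\log Z)'=-\mathbf Eu,\qquad t\dot x=-\mathbf E[\bar x\bar u],\qquad t^2\ddot x=\mathbf E[\bar x\bar u^2].$$

Thus

$$h(t)=\big\|\mathbf E[\bar x(\bar u^2-2\bar u)]\big\|_{x(t)}.\tag{9}$$

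This is the curvature of [12]. To see this, extend a constant multiple of $F$ to a normal barrier on the cone over $P$ [18, Proposition 5.1.4]. By Proposition 3.3 and Lemma 3.4 of [12], $H_{\mathcal D}(\dot\gamma_{\mathcal D},\dot\gamma_{\mathcal D})$ is the second derivative of $t\,(1,x(t))$. Hence $h=t^2\|H_{\mathcal D}(\dot\gamma_{\mathcal D},\dot\gamma_{\mathcal D})\|$ and $I_{\mathcal D}=\int h^{1/2}\,dt/t$, up to absolute factors and a constant rescaling of $t$. The proofs below use only (9).

## 3 Circuits and the Shape of the Level Sets

### 3.1 Circuits

A nonzero vector $z\in\mathbf R^d$ is a *circuit* if the rows of $A$ that vanish on it have rank $d-1$. The *circuit imbalance* is

$$\kappa=\max\{|a_iz|/|a_jz|\ \mid\ z\text{ a circuit},\ a_jz\ne0\}.$$

Its infimum over positive rescalings of the rows is $\kappa^*$. One has $\kappa^*\le\bar\chi^*$, where $\bar\chi^*$ refers to the standard form matrix $A^{\mathsf T}$ [7, 11]. If $A$ is integral, Cramer's rule bounds $\kappa$ by the largest absolute $d\times d$ minor.

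Rescaling the inequalities changes neither $P$ nor $F$. It therefore suffices to prove the upper bounds with $\kappa$ in place of $\kappa^*$.

We use the conformal decomposition theorem [19, 11]: every $x$ is a sum of at most $d$ circuits such that, for every subsum $x'$ and every $j$, the number $a_jx'$ lies between $0$ and $a_jx$. In particular, all subsums lie in $P$ when $x\in P$.

Put $\|x\|_A=\max_j|a_jx|$. By John's theorem, we can fix a Euclidean norm $|\cdot|$ with

$$\|x\|_A\le|x|\le\sqrt d\,\|x\|_A.$$

We normalize Lebesgue measure by this norm, which changes $F$ only by a constant.

### 3.2 Radii

By linear programming duality and Carathéodory's theorem,

$$g(x)=-\sum_{i\in J}y_i\,a_ix,\qquad y_i>0,\quad b_i=0\quad(i\in J),\qquad 1\le|J|\le d.$$

Define $Q(t)=\{x\in P\mid -a_ix\le1/(ty_i)\text{ for }i\in J\}$. Then

$$K(1/t)\subseteq Q(t)\subseteq d\,K(1/t).\tag{10}$$

For $r>0$, let $V(r,t)$ be the linear span of the cone

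$$\mathcal C(r,t)=\{x\mid a_jx\le0\text{ if }b_j<r;\quad a_ix=0\text{ if }i\in J\text{ and }1/(ty_i)<r\}.$$

These subspaces decrease from $\mathbf R^d$ to $\{0\}$ as $r$ increases. We define the *radii*

$$r_l(t)=\max\{r\mid\dim V(r,t)\ge l\},\qquad l=1,\dots,d.$$

For a given $t$, choose an orthonormal basis $e_1,\dots,e_d$ with $V(r,t)=\operatorname{span}\{e_l\mid r_l(t)\ge r\}$ for all $r$. Coordinates $x_l$ refer to this basis.

**Lemma 3.1.** *The following statements hold.*

(a) *Every circuit $z\in Q(t)$ lies in $V(\|z\|_A/\kappa,\,t)$.*

(b) *$Q(t)$ contains a segment parallel to $e_l$ of length $r_l(t)/(d\kappa)$.*

(c) *$\big|\log Z(t)-\sum_l\log r_l(t)\big|\le Cd\log(d\kappa)$.*

*Proof.* (a) Each nonzero $|a_jz|$ is at least $\|z\|_A/\kappa$. So if $z$ satisfies a defining inequality of $Q(t)$ whose right-hand side is smaller than this number, it also satisfies that inequality with right-hand side zero.

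(b) Let $r=r_l(t)$. By conformal decomposition, $\mathcal C(r,t)$ is generated by the circuits it contains. Choose at most $d$ of them, each of $A$-norm one, that span $V(r,t)$, and let $z$ be their sum.

If $b_j<r$, then either $a_j$ vanishes on $V(r,t)$ or $a_jz\le-1/\kappa$. Hence both vectors $z\pm e_l/\kappa$ lie in $\mathcal C(r,t)$, and their $A$-norms are at most $2d$. Every vector of $\mathcal C(r,t)$ with $A$-norm at most $r$ lies in $Q(t)$. Multiplying by $r/(2d)$ gives the endpoints of the required segment.

(c) Decompose $x\in Q(t)$ conformally into circuits $z$, which lie in $Q(t)$. By (a), $z_l\ne0$ implies $\|z\|_A\le\kappa r_l$. Thus $|x_l|\le d^{3/2}\kappa r_l$.

On the other hand, $Q(t)$ contains the Minkowski average of the $d$ segments in (b). This is a box with sides $r_l/(d^2\kappa)$. Now apply (8) and (10). ∎

**Lemma 3.2.** *Each $r_l(t)$ is continuous and nonincreasing, and $t\,r_l(t)$ is nondecreasing. The radius $r_l$ is constant on any interval on which $ty_ir_l(t)\ne1$ for all $i\in J$.*

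*Proof.* For $\lambda\ge1$ we have $\mathcal C(r,\lambda t)\subseteq\mathcal C(r,t)\subseteq\mathcal C(r/\lambda,\lambda t)$. This gives both monotonicity statements, and together they imply continuity. Each radius equals some $b_j$ or some $1/(ty_i)$. A continuous function with values in the finite set $\{b_j\}$ is constant on intervals. ∎

### 3.3 A potential function

Fix $W>0$ and define

$$S(t)=\{l\mid\ |\log(ty_ir_l(t))|\le W\text{ for some }i\in J\},\qquad k(t)=|S(t)|,$$

$$\Lambda(t_1,t_2)=\int_{t_1}^{t_2}k(t)\frac{dt}t+\log\frac{Z(t_2)}{Z(t_1)}=\int_{t_1}^{t_2}\big(k(t)-\mathbf Eu\big)\frac{dt}t.\tag{11}$$

**Proposition 3.3.** *There is a nonempty set $\mathcal T\subset(0,\infty)$ of at most $2d^2$ points such that $S(t)$ is constant on each component of its complement. Moreover, for all $t_1<t_2$,*

$$\Lambda(t_1,t_2)\le2d^2W+Cd\log(d\kappa).$$

*Proof.* For each pair $(l,i)$, the condition $|\log(ty_ir_l(t))|\le W$ defines an interval, because $tr_l$ is monotone. Let $\mathcal T$ consist of the endpoints of these intervals in $(0,\infty)$, or of one arbitrary point if there are none.

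Write $d\log t=-d\log r_l+d\log(tr_l)$. Both measures on the right are nonnegative. The second gives mass at most $2W|J|$ to the set $\{t\mid l\in S(t)\}$. Summing over $l$ yields

$$\int_{t_1}^{t_2}k(t)\frac{dt}t\le\sum_l\log\frac{r_l(t_1)}{r_l(t_2)}+2d^2W.$$

Lemma 3.1(c) completes the proof. ∎

## 4 The Number of Segments

### 4.1 Projection onto a lower level set

Let $R$ be the nearest-point map onto a polytope with respect to some Euclidean norm. It is continuous and piecewise affine. On the interior of each piece, $\mathrm{Id}-DR$ is an orthogonal projection. Also,

$$R\big(Rx+\lambda(x-Rx)\big)=Rx\qquad(\lambda\ge0).\tag{12}$$

The next lemma is the main step. It shows that almost all of $\m_t$ can be carried to a much lower level set while collapsing at most $|S|$ dimensions. It does not require the radii indexed by $S$ to be separated from the others.

For $0<\varepsilon\le1/4$, put

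$$W(\varepsilon)=\log(108\,d^8\kappa^2/\varepsilon^3).$$

**Lemma 4.1.** *Let $t\le t'$ and $S\subseteq\{1,\dots,d\}$. Suppose that*

$$|\log(\tau y_ir_l(t))|\ge W(\varepsilon)\qquad\text{for all } l\notin S,\ i\in J,\ \tau\in[t,t'].\tag{13}$$

*Then, for a suitable Euclidean norm, the nearest-point map $R$ onto $K(\varepsilon/t')$ satisfies*

$$\mu_t\{x\mid\operatorname{rank}(\mathrm{Id}-DR(x))>|S|\}\le\varepsilon.$$

*Proof.* We use the radii and the basis at time $t$. Put

$$W=W(\varepsilon),\qquad\eta=\varepsilon/3,\qquad U=(d+1)/\eta,\qquad B=6d^2\kappa/\varepsilon,\qquad\delta=d^{3/2}Be^{-W}.$$

Note that $B\ge\max\{\kappa U,\ d^2/\varepsilon\}$ and $e^W>B^2$.

*Step 1.* We claim that for every $x\in K(U/t)$ there is an $x'\in K(\varepsilon/t')$ with

$$|(x-x')_l|\le\delta r_l\qquad(l\notin S).\tag{14}$$

Decompose $x$ conformally into circuits, all of which lie in $K(U/t)$. Let $x'$ be the sum of those with $g(z)\le\varepsilon/(dt')$. Then $x'\in K(\varepsilon/t')$.

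Consider one of the remaining circuits $z$. Some $i\in J$ satisfies $g(z)/d\le y_i|a_iz|\le g(z)$, and hence

$$\frac{\varepsilon}{d^2t'}\le y_i\|z\|_A\le\frac{\kappa U}t.$$

So $\tau y_i\|z\|_A\in[1/B,B]$ for some $\tau\in[t,t']$. For $l\notin S$, condition (13) leaves two cases.

- If $\|z\|_A\le Be^{-W}r_l$, then $|z_l|\le\sqrt d\,Be^{-W}r_l$.
- Otherwise $\|z\|_A\ge e^Wr_l/B>\kappa Ur_l$. Since $z/U\in Q(t)$, Lemma 3.1(a) gives $z_l=0$.

Summing over at most $d$ circuits proves (14).

*Step 2.* Define $R$ using the norm $(\sum_lx_l^2/\lambda_l^2)^{1/2}$, where $\lambda_l=\delta r_l$ for $l\notin S$ and $\lambda_l=\operatorname{diam}P$ for $l\in S$. In this norm $x-x'$ has length at most $\sqrt d$, and hence so does $x-Rx$. Writing $X(x)=x-Rx$, we obtain

$$|X_l(x)|\le\sqrt d\,\delta r_l\qquad(x\in K(U/t),\ l\notin S).\tag{15}$$

The diagonal entries $\partial_lX_l$ lie in $[0,1]$, and their sum is $\operatorname{rank}DX$. Therefore $\sum_{l\notin S}\partial_lX_l\ge1$ on the set $\mathcal B$ where this rank exceeds $|S|$.

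*Step 3.* Let $K=K(\zeta/t)$ with $\eta\le\zeta\le U$, and let $l\notin S$. Let $\alpha_l$ be the $(d-1)$-volume of the projection of $K$ along $e_l$. Integrating along lines parallel to $e_l$ and using (15) gives

$$\int_K\partial_lX_l\,dx\le2\sqrt d\,\delta r_l\,\alpha_l.$$

Since $K\supseteq(\eta/d)Q(t)$, Lemma 3.1(b) provides a chord of $K$ parallel to $e_l$ of length at least $\eta r_l/(d^2\kappa)$. Chord length is a concave function on the projection, so

$$\operatorname{vol}K\ge\frac{\eta r_l\alpha_l}{d^3\kappa}.$$

Summing over $l\notin S$, we get

$$\frac{\operatorname{vol}(K\cap\mathcal B)}{\operatorname{vol}K}\le\frac{2d^{9/2}\kappa\delta}\eta=\frac{36\,d^8\kappa^2e^{-W}}{\varepsilon^2}=\frac\varepsilon3.$$

By (7), each of the events $\zeta<\eta$ and $\zeta>U$ has probability at most $\varepsilon/3$. Thus $\mu_t(\mathcal B)\le\varepsilon$. ∎

### 4.2 The global bound

**Theorem 4.2.** *For problem (1) with the entropic barrier, $0<\beta\le1/2$ and $0<t_1<t_2<\infty$,*

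$$\#(t_1,t_2,\beta)\le C\beta^{-2}d^2\log(d\kappa^*/\beta).$$

*Proof.* Put $\varepsilon=\beta^2/16$, and use $W=W(\varepsilon)$ in Section 3.3.

*Constructing one segment.* Let $[t,t']$ have no point of $\mathcal T$ in its interior. Let $S$ and $k$ be the values of $S(\cdot)$ and $k(\cdot)$ in that interior. By Lemma 3.2, the radii with $l\notin S$ are constant on $[t,t']$, so (13) holds.

Take $R$ from Lemma 4.1. Let $\pi$ be $\mu_t$ conditioned on the set $\mathcal G$ where $\operatorname{rank}(\mathrm{Id}-DR)\le k$. For $\tau\in[t,t']$, define

$$T_\tau x=Rx+\frac t\tau(x-Rx).$$

This map sends $P$ into $P$, and it is injective by (12). On $\mathcal G$ its Jacobian determinant is at least $(t/\tau)^k$. Moreover,

$$\tau g(T_\tau x)=tg(x)+(\tau-t)g(Rx)\le tg(x)+\varepsilon.$$

By the change of variables formula, the image $\pi_\tau$ of $\pi$ under $T_\tau$ satisfies

$$\pi_\tau\le\frac{e^\varepsilon}{1-\varepsilon}\Big(\frac\tau t\Big)^k\frac{Z(\tau)}{Z(t)}\,\mu_\tau\le e^{3\varepsilon+\Lambda(t,\tau)}\mu_\tau.$$

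The mean of $\pi_\tau$ is

$$m(\tau)=\mathbf E_\pi[Rx]+\frac t\tau\,\mathbf E_\pi[x-Rx],$$

which is affine in $1/\tau$. Lemma 2.1 now gives two conclusions.

- We have $\Lambda(t,t')\ge-3\varepsilon$.
- If $\Lambda(t,\tau)\le\varepsilon$ for all $\tau\in[t,t']$, then every $m(\tau)$ lies in the convex set of (5) with parameter $\tau$.

*Counting the segments.* Cut $[t_1,t_2]$ at the points of $\mathcal T$, obtaining at most $2d^2+1$ intervals. Traverse each interval from left to right, and cut again whenever $\Lambda$, measured from the preceding cut, first reaches $\varepsilon$. The process terminates by uniform continuity.

On each resulting piece the increment of $\Lambda$ equals $\varepsilon$, except on the last piece of each interval, where it is at least $-3\varepsilon$. By Proposition 3.3, the number of pieces is at most

$$\frac{\Lambda(t_1,t_2)}\varepsilon+4(2d^2+1)\le C\beta^{-2}d^2\log(d\kappa/\beta).$$

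Use $m(\tau)$ as the predictor segment on each piece. Join consecutive predictor segments by a corrector segment at their common parameter value, and attach $x(t_1)$ and $x(t_2)$ in the same way. The correctors stay in the neighborhood because the set in (5) is convex. ∎

## 5 Total Curvature of the Central Trajectory

### 5.1 A bound independent of the number of constraints

The infinitesimal form of the preceding construction controls the embedding curvature.

**Theorem 5.1.** *For problem (1) with the entropic barrier,*

$$\int_0^\infty h(t)\,\frac{dt}t\le Cd^4\log(d\kappa^*).$$

*Proof.* Put $\varepsilon_0=d^{-2}$, and use $W=W(\varepsilon_0)$ in Section 3.3. For $t\notin\mathcal T$, define

$$D(t)=\min_{\tau\in\mathcal T}|\log(t/\tau)|,\qquad\varepsilon=\varepsilon(t)=\varepsilon_0e^{-D(t)/3}.$$

If $l\notin S(t)$, then on the whole component of $(0,\infty)\setminus\mathcal T$ containing $t$, the radius $r_l$ is constant and $l$ stays outside $S$. Therefore

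$$|\log(ty_ir_l(t))|\ge W+D(t)=W(\varepsilon)\qquad(i\in J).$$

Apply Lemma 4.1 with $t'=t$ and $S=S(t)$. Put $k=k(t)$, $X=x-Rx$ and $u_R=tg(Rx)\in[0,\varepsilon]$. Then $Du[X]=u-u_R$. By (12), $DR[X]=0$ almost everywhere.

Since $Rx\in P$, the outward normal component of $X$ on $\partial P$ is nonnegative. For Lipschitz $\varphi$, the divergence theorem applied to $\varphi e^{-u}X$ gives

$$\mathbf E\big[D\varphi[X]+(k-u)\varphi\big]=\omega(\varphi),\qquad\omega=\sigma+(k-\operatorname{div}X-u_R)\,\mu_t.\tag{16}$$

Here $\sigma$ is a nonnegative measure on $\partial P$, and $\omega(\varphi)$ denotes integration against $\omega$.

The negative part of $\omega$ satisfies $\omega^-\le(d\,\mathbf 1_{\mathcal B}+\varepsilon)\mu_t$, where $\mu_t(\mathcal B)\le\varepsilon$. Put $w=(d+u)^2$. Since $u\le\zeta$ in the sampling procedure of Section 2.2, (7) gives $\mathbf Ew\le Cd^2$ and $\mathbf Ew^2\le Cd^4$. Using the Cauchy–Schwarz inequality for the second estimate, we get

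$$\omega(1)=k-\mathbf Eu\ge-2d\varepsilon,\qquad\omega^-(w)\le Cd^3\sqrt\varepsilon.\tag{17}$$

Let $\bar R=Rx-\mathbf E[Rx]$. Applying (16) componentwise gives

$$\omega(\bar R)=-\mathbf E[\bar R\bar u],$$

$$\omega(\bar x\bar u)=2\mathbf E[\bar x\bar u]-\mathbf E[\bar R\bar u]-\mathbf E[\bar xu_R]+\omega(1)\,\mathbf E[\bar x\bar u]-\mathbf E[\bar x\bar u^2].$$

Subtracting, we obtain

$$\mathbf E[\bar x(\bar u^2-2\bar u)]=\omega(\bar R)-\omega(\bar x\bar u)+\omega(1)\,\mathbf E[\bar x\bar u]-\mathbf E[\bar xu_R].$$

By (4), $\|\bar x\|_{x(t)}\le2d+2+u$ on $P$. Consequently $\bar R$, $\bar x\bar u$ and $\mathbf E[\bar x\bar u]$ all have local norm at most $Cw$ at every point of $P$. From (9) and (17),

$$h(t)\le C\,|\omega|(w)+Cd\varepsilon\le C\,\omega(w)+Cd^3\sqrt\varepsilon.\tag{18}$$

Finally, take $\varphi=w$ in (16). Since $t\frac d{dt}\mathbf Ew=\mathbf E[2u(d+u)]-\mathbf E[\bar uw]$, we have

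$$\omega(w)\le t\frac d{dt}\mathbf Ew+(k-\mathbf Eu)\,\mathbf Ew\le t\frac d{dt}\mathbf Ew+Cd^2(k-\mathbf Eu+2d\varepsilon).$$

The last inequality uses the first part of (17).

Substitute this into (18) and integrate against $dt/t$ over $[t_1,t_2]$. There are three contributions.

- The derivative term contributes at most $Cd^2$.
- The term $k-\mathbf Eu$ contributes $Cd^2\Lambda(t_1,t_2)$, by (11).
- The error terms contribute at most $Cd^4$, because $\int_0^\infty\sqrt{\varepsilon(t)}\,dt/t\le12|\mathcal T|\sqrt{\varepsilon_0}\le24d$.

Proposition 3.3 now gives the stated bound, uniformly in $t_1$ and $t_2$. ∎

**Corollary 5.2.** *Consider problem (1) with the entropic barrier, and let $0<t_1<t_2<\infty$.*

(a) *$\displaystyle\int_{t_1}^{t_2}h^{1/2}\frac{dt}t\le Cd^2\sqrt{\log(d\kappa^*)\log(t_2/t_1)}$.*

(b) *If $A$ has entries in $\{0,\pm1\}$, then $\#(t_1,t_2,1/4)=O(d^3\log d)$ and $\int_0^\infty h\,dt/t=O(d^5\log d)$.*

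*Proof.* Part (a) follows from Theorem 5.1 and the Cauchy–Schwarz inequality. For (b), Hadamard's inequality gives $\kappa\le d^{d/2}$. ∎

### 5.2 The exponent cannot be lowered

**Proposition 5.3.** *Let $0<q<1$. For every sufficiently large $N$ there is an instance of (1) with $d=2$, $n=N+3$ and $\kappa\le2N^2$ whose entropic trajectory satisfies*

$$\int_0^\infty h^q\,\frac{dt}t\ge c_qN^{1-q},$$

*where $c_q>0$ depends only on $q$.*

*Proof.* Minimize $\xi$ over $\{(\xi,y)\mid 0\le y\le f(\xi),\ \xi\le1\}$, where

$$f(\xi)=2\xi-\frac1N\sum_{j=1}^N(\xi-L^{-j})_+$$

and $L$ is large. The upper edges have normals $(-(2N-j),N)$ for $j=0,\dots,N$. Thus $\kappa\le2N^2$ for every $L$. Direct integration gives

$$t^2Z(t)=2-\frac1N\sum_{j=1}^Ne^{-tL^{-j}}-(1+f(1)t)e^{-t}.$$

Let $\nu=t^2(\log Z)''=\mathbf E\bar u^2$. This equals $(\|tc\|_{x(t)}^*)^2$, so $\nu\le2$. Also,

$$t\nu'=-\big\langle tc,\ \mathbf E[\bar x(\bar u^2-2\bar u)]\big\rangle.$$

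Hence $h\ge|t\nu'|/\sqrt2$.

Fix $j\in\{1,\dots,N\}$ and put $t=sL^j$ with $s\in[1/2,1]$. As $L\to\infty$, the function $t^2Z(t)$ converges to $1+j/N-e^{-s}/N$, together with all its derivatives in $s$. Therefore, uniformly in $s$,

$$t\nu'\ \longrightarrow\ -\frac{s^2(2-s)e^{-s}}{N+j}+O(N^{-2}).$$

Choose $N$ large and then $L$ large. We obtain $h\ge1/(CN)$ on each of the $N$ disjoint intervals $[L^j/2,L^j]$, which proves the claim. ∎

In this example the integral with exponent $1/2$ is $\Omega(\sqrt n)$. By Theorem 4.2, however, $O(\log n)$ segments suffice for any fixed opening. The square root gives too much weight to a large number of small turns.

## 6 A Lower Bound for All Barriers

We now show that changing the barrier cannot substantially improve Theorem 4.2. The comparison of a trajectory with maxima over level sets follows [3, 4, 22]. An earlier example with quadratically many events, for the logarithmic barrier, appears in [15].

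**Theorem 6.1.** *Let $p\ge1$ and $M\ge2$ be integers, and let $d=2p+1$. There is an instance of (1) with $\kappa\le dM$ that has the following property. For every $\vartheta$-self-concordant barrier on $P$ with $(324\vartheta)^4\le M$, there are $t_1<t_2$ such that, for all $0<\beta\le1/2$,*

$$\#(t_1,t_2,\beta)\ge\frac{p^2\log M}{4\log(324\vartheta)}.$$

*Proof.* Put $\rho_{i,q}=M^{-2(ip+q)}$. The variables are $s_0,\dots,s_{p-1}$, $v$ and $w_1,\dots,w_p$. We minimize $g=\sum_iM^{-2i}s_i$ subject to

$$0\le s_i\le1,\qquad0\le v\le s_i+\rho_{i+1,1},\qquad0\le w_q\le s_i+\alpha v+\rho_{i,q}/\alpha,$$

for $0\le i<p$, $1\le q\le p$ and $\alpha=1,\dots,M$.

After deleting the column of $v$, each row has at most one entry $1$, at most one entry $-1$, and no other nonzero entries. Such a matrix is totally unimodular. Expanding along the deleted column shows that all minors of $A$ are at most $dM$ in absolute value. Thus $\kappa\le dM$.

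Fix $(i,q)$ and write $\rho=\rho_{i,q}$. For a gap value $\gamma$, put $\sigma=M^{2i}\gamma$. Let $\Gamma_{i,q}$ be the interval of gap values for which $\rho/M^2\le\sigma\le\rho$. These $p^2$ intervals lie in $(0,M^{-2}]$ and have disjoint interiors.

We claim that every $x\in\bigcup_t\mathcal N_t(1/2)$ with $g(x)=\gamma\in\Gamma_{i,q}$ satisfies

$$\frac{\sqrt{\rho\sigma}}{27\vartheta}\le w_q(x)\le6\sqrt{\rho\sigma}.\tag{19}$$

For the upper bound, note that $s_i\le\sigma$ and $v\le2\sigma$. Then use the constraint with $\alpha=\lceil\sqrt{\rho/\sigma}\,\rceil$.

For the lower bound, consider the point with

$$s_j=0\ \ (j<i),\qquad s_i=v=\sigma,\qquad s_j=\rho\ \ (j>i),\qquad w_q=\sqrt{\rho\sigma},$$

and all other $w$-coordinates zero. We check its feasibility for each index $j$.

- For $j<i$, the constraints hold because $\rho_{j+1,1}\ge\rho$ and $\rho_{j,q}/M\ge\rho$.
- For $j=i$, they follow from the arithmetic–geometric mean inequality.
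- For $j>i$, they hold because $s_j=\rho$.

This point has gap at most $3\gamma$. Dividing it by $3$ gives a point $y\in P$ with $g(y)\le g(x)$.

Since $x\in\mathcal N_t(1/2)$ for some $t$, we have $\langle\nabla F(x),x-y\rangle\le\frac12\|y-x\|_x$. Inequality (4) gives $\|y-x\|_x\le8\vartheta$, and (3) then gives $w_q(y)\le9\vartheta\,w_q(x)$. This proves (19).

Suppose that a segment in the neighborhood contains points with gaps $\gamma$ and $\gamma/\lambda^4$, both in $\Gamma_{i,q}$, where $\lambda>1$. Its point with gap $\gamma/\lambda^2$ is a convex combination of these two, with weight at most $\lambda^{-2}$ on the first. By (19),

$$\frac{\sqrt{\rho\sigma}}{27\vartheta\lambda}\le\frac{12\sqrt{\rho\sigma}}{\lambda^2},$$

so $\lambda\le324\vartheta$.

The endpoints of $\Gamma_{i,q}$ have ratio $M^2$. A polygonal curve in the neighborhood that crosses this interval therefore has at least

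$$\frac{\log M}{2\log(324\vartheta)}-1\ \ge\ \frac{\log M}{4\log(324\vartheta)}$$

vertices with gap in its interior.

It remains to show that the trajectory crosses all the intervals. Since $\max_Pg\ge1$, inequalities (3) and (4) show that the minimizer of $F$ has gap at least $1/(9\vartheta)>M^{-2}$. The trajectory tends to this minimizer as $t\to0$, and its gap tends to zero as $t\to\infty$. Take $t_1$ small and $t_2$ large, and sum over $(i,q)$. ∎

For the entropic barrier we may take $\vartheta=d$. Thus, for fixed $\beta$ and $M\ge(324d)^4$, Theorems 4.2 and 6.1 agree up to a factor $O(\log d)$.

## 7 Concluding Discussion

For the entropic barrier, both the total embedding curvature and the number of segments in a fixed narrow neighborhood are bounded in terms of the dimension and $\log\kappa^*$ alone. Both bounds come from the potential $\Lambda$. It measures how much the contracted distribution can exceed the central one in density. The proof of Theorem 4.2 takes no short steps of relative size $1/\sqrt d$, which is why the usual square-root factor is absent.

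Several questions remain. Our segments are constructed from an optimal solution and from integrals over $P$, and we do not know whether a locally computable predictor attains the same count. We also do not know whether the bound holds, up to logarithmic factors, for an inexpensive barrier such as that of Lee and Sidford [13]. Finally, we have not tried to optimize the power $d^4$ in Theorem 5.1 or the dependence on $\beta$ in Theorem 4.2.
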